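# Support Size of Near-Optimal Mixed Strategies for Security Games with Resource Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In a security game with resource sharing, the targets are the nodes of a network, and a target is defended when a weighted sum of the resources at and next to it reaches its threshold. Bai et al. observed that few pure strategies often give a good mixed strategy in these games. We ask which networks guarantee this for all weights, thresholds, values and budgets. Call a mixed strategy near-optimal if it uses at most $1+\epsilon$ times the resource and its loss exceeds the optimum by at most $\epsilon$ times the largest value.

For every fixed $\epsilon\le 10^{-4}$ and every graph $G$, we show that the worst-case number of pure strategies needed is $\Theta(\log 2\nu(G))$, where $\nu(G)$ is the neighborhood complexity of $G$. Thus a constant number suffices on planar networks of any size, every $\Delta$-regular network with $\Delta\geq 2$ needs $\Theta(\log\Delta)$, and some $2$-degenerate networks need $\Theta(\log n)$. The upper bound comes from a randomized polynomial-time algorithm that sparsifies any given mixed strategy.

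## 1 Introduction

A defender with limited resource can often reduce her loss by randomizing. Each allocation that she may use has to be planned and rehearsed, so she also wants a mixed strategy with small *support*. Bai et al. [2022] study this issue in security games with general defending requirements. They consider an *isolated model*, and a model in which neighboring targets share resource. They propose the Patching algorithm, which adds one pure strategy at a time. In their experiments with sharing, most of the improvement comes from the first ten or so strategies. They do not bound the number that is needed.

General results on zero-sum games show that $O(\epsilon^{-2}\log n)$ pure strategies come within $\epsilon$ of the optimum when there are $n$ targets with values at most $1$. With resource sharing, the dependence on $n$ can be real.

**Example 1.** Take an even number $k$ of hubs of value $0$. For each set of $k/2$ hubs, add a target of value $1$ joined to these hubs by edges of weight $1$. All thresholds and the total resource are $1$. Placing the resource on a uniformly random hub gives loss $1/2$.

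Now take $d<k/2$ pure strategies, and mark in each a node that receives resource. A strategy can defend a target only if its marked node is that target or a neighbor of it. If $j$ marked nodes are hubs, then at least $k-j>d-j$ targets are adjacent to none of them. One of these is unmarked and is never defended. So $\Omega(\log n)$ pure strategies are needed to get any loss below $1$.

This network looks nothing like a road map or a power grid. The topology of a network is also more stable than its weights, values and budget. This suggests the following question.

*How many pure strategies does a given network need, and for which networks is this number independent of their size?*

### 1.1 Our Contributions

Let $\sigma_\epsilon(G)$ be the least $d$ such that every game on $G$ has a mixed strategy with $d$ pure strategies that uses resource $(1+\epsilon)R$ and loses at most $\epsilon\alpha_{\max}$ more than the optimal mixed strategy with resource $R$. Here $\alpha_{\max}$ is the largest value. The *neighborhood complexity* $\nu(G)$ is the largest number of distinct neighborhoods, per node of $W$, that a subgraph of $G$ induces on a node set $W$. Formal definitions are in Section 2.

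**Theorem 1.** *There are absolute constants $c,C>0$ such that for every graph $G$ and every $\epsilon\in(0,10^{-4}]$,*
$$c\log(2\nu(G))\;\le\;\sigma_\epsilon(G)\;\le\;C\,\epsilon^{-2}\log(2\nu(G)/\epsilon).$$

For fixed $\epsilon$, the two bounds match up to a constant factor on every individual graph. We do not claim that the dependence on $\epsilon$ is optimal.

**Sampling with a Patch.** The upper bound holds for all $\epsilon\in(0,1)$. Our algorithm samples from a given mixed strategy and adds one common allocation, the *patch*, to all samples. Sampling alone cannot work, because in a large network some targets are unlucky in any sample of fixed size. We show that all of them can be repaired together at small cost.

**A Lower Bound for Every Network.** On any graph with large $\nu(G)$, we construct a game in which every near-optimal strategy has to encode $\Omega(\log\nu(G))$ random bits per hub. This limits every algorithm, including Patching.

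**Special Networks.** For fixed $\epsilon\le10^{-4}$, we get $\sigma_\epsilon=O(1)$ on planar graphs, $O(t)$ at treewidth $t$, and $\Theta(\log\Delta)$ on every $\Delta$-regular graph with $\Delta\ge2$. Having few edges is not enough: a complete graph with each edge subdivided once needs $\Theta(\log n)$. On bounded-degree networks with a sufficiently large budget, no extra resource is needed.

Section 2 gives the model. Sections 3 and 4 prove the two bounds, and Section 5 derives the consequences.

### 1.2 Other Related Works

The sharing model is due to Li, Tran-Thanh and Wu [2020], who study pure strategies. The $O(\epsilon^{-2}\log n)$ bound is due to Althöfer [1994] and Lipton and Young [1994]. Reis and Rothvoss [2022] sharpen the error with $d\le n$ strategies to $O(\sqrt{\log(2n/d)/d})$. These bounds need no extra resource, but they grow with $n$ on every family of networks. Gan and An [2014] bound the support of exactly optimal strategies in other security games. McCarthy et al. [2018] and Afiouni et al. [2025] study the computation of the best strategy with a given support size. We know of no earlier characterization of support size by the topology of the network.

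Neighborhood complexity comes from sparse graph theory [Gajarský et al., 2017; Reidl et al., 2019]. The idea of charging sampling failures along an order of low local complexity appears in quasi-uniform sampling for set cover [Varadarajan, 2010; Chan et al., 2012]. We adapt it to preserve the probabilities with which weighted sums reach thresholds. Our lower bound is an encoding argument, in the spirit of Larsen and Nelson [2017].

## 2 Preliminaries

We use the model of Bai et al. [2022]. Each node $u$ of a graph $G(V,E)$ has a threshold $\theta_u>0$ and a value $\alpha_u\ge0$. Each edge has a weight $w_{uv}=w_{vu}\in[0,1]$. We write $N[u]$ for $u$ together with its neighbors, set $w_{uu}=1$, and let $n=|V|$.

**Definition 1 (Pure Strategy).** A pure strategy with resource $R$ is a vector $\mathbf r\in\mathbb R_{\ge0}^V$ with $\|\mathbf r\|=\sum_v r_v\le R$. The *defending power* of $u$ is $\pi_u(\mathbf r)=\sum_{v\in N[u]}w_{uv}r_v$. The strategy *defends* $u$ if $\pi_u(\mathbf r)\ge\theta_u$.

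**Definition 2 (Mixed Strategy).** A mixed strategy $(D,\mathbf p)$ with resource $R$ is a distribution $\mathbf p$ on a finite set $D$ of pure strategies with resource $R$. Let $x_u(D,\mathbf p)$ be the probability that $u$ is defended. The *defending result* is $\max_u(1-x_u(D,\mathbf p))\alpha_u$. Its minimum over such strategies is $\mathsf{OPT}_m(R)$.

**Definition 3 (Support Number).** $\sigma_\epsilon(G)$ is the least $d\ge1$ with the following property. For all weights, thresholds, values and $R>0$, some mixed strategy with resource $(1+\epsilon)R$ and $|D|\le d$ has defending result at most $\mathsf{OPT}_m(R)+\epsilon\alpha_{\max}$.

**Definition 4 (Neighborhood Complexity).** In a subgraph $H$ of $G$, the *trace* of a node $u$ on $W\subseteq V(H)$ is $N_H[u]\cap W$. We set
$$\nu(G)=\max_{H\subseteq G,\ \emptyset\ne W\subseteq V(H)}\frac{|\{N_H[u]\cap W:u\in V(H)\}|}{|W|}.$$

This is the radius-one case of the definition of Reidl et al. [2019]. We write $\nu=\nu(G)$, and note that $1\le\nu\le n$. Besides standard tail bounds and Hall's theorem, Theorem 1 uses one published result.

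**Fact 1** [Talagrand, 1994; Li, Long and Srinivasan, 2001]. *There is a constant $C_0$ such that the following holds for every distribution on a finite set and every class of events of VC dimension at most $s$. Draw at least $C_0\eta^{-2}(s+\ln(1/\delta))$ independent samples. With probability at least $1-\delta$, every event in the class has empirical frequency within $\eta$ of its probability.*

Halfspaces in $\mathbb R^{k}$ have VC dimension $k+1$.

## 3 Sparsifying a Mixed Strategy

We prove the upper bound with separate parameters for the loss and for the extra resource. The latter enters only logarithmically.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $(D,\mathbf p)$ be a mixed strategy with resource $R$ on $G$, let $\epsilon,\gamma\in(0,1)$, and let*
$$d\ge C\epsilon^{-2}\log\frac{2\nu}{\epsilon\gamma}.$$
*Algorithm 1 returns at most $d$ pure strategies whose mixture defends each node $u$ with probability at least $x_u(D,\mathbf p)-\epsilon$. With probability at least $1/2$, all of them use resource at most $(1+\gamma)R$.*

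Applying this to an optimal mixed strategy with $\gamma=\epsilon$ gives the upper bound of Theorem 1.

### 3.1 The Algorithm

Write $x_u=x_u(D,\mathbf p)$.

> **Algorithm 1: SampleAndPatch**
>
> **Input:** $(D,\mathbf p)$, $\epsilon$ and $d$.
> 1. Draw $\mathbf r^1,\dots,\mathbf r^d$ independently from $(D,\mathbf p)$.
> 2. For each $u$ with $x_u>\epsilon$, let $q_u$ be the $\lceil(x_u-\epsilon)d\rceil$-th largest of $\pi_u(\mathbf r^1),\dots,\pi_u(\mathbf r^d)$.
> 3. Find $\mathbf b\ge0$ minimizing $\|\mathbf b\|$ subject to $\pi_u(\mathbf b)\ge\theta_u-q_u$ for all these $u$.
> 4. **Return** the uniform mixture of $\mathbf r^1+\mathbf b,\dots,\mathbf r^d+\mathbf b$.

The linear program in line 3 is always feasible. Since $\pi_u$ is linear, the output always defends $u$ with probability at least $x_u-\epsilon$. It remains to bound $\|\mathbf b\|$.

**Complexity.** The algorithm solves one linear program with $n$ variables, and runs in time polynomial in $d$ and the input size. It can be repeated until $\|\mathbf b\|\le\gamma R$. It does not find an optimal mixed strategy, which is NP-hard [Bai et al., 2022].

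### 3.2 Ordering the Nodes

Let $s=\lceil2\log_2\nu\rceil+4$. Then $2^{s/2}\ge4\nu$ and $2^{s/2}\ge s$, so $2^s>\nu s$. Call a node $u$ *$W$-large* if $|N[u]\cap W|\ge s$.

**Lemma 1.** *For every $W\subseteq V$, at most $\nu|W|$ nodes outside $W$ are $W$-large.*

*Proof.* Go through these nodes one by one, and give each node $u$ a subset of $N[u]\cap W$ that no earlier node has received. Let $H$ be the spanning subgraph that joins each served node only to its subset.

If we get stuck at $u$, choose $W'\subseteq N[u]\cap W$ of size $s$. All $2^s$ subsets of $W'$ have been given out, so they are traces on $W'$ in $H$. This contradicts $2^s>\nu s$. Hence all the nodes are served, and they have distinct traces on $W$ in $H$. ∎

**Lemma 2.** *Every subgraph of $G$ has a node of degree at most $4\nu s$.*

*Proof.* Let a subgraph have $n'$ nodes and minimum degree $\delta\ge s$. Put each of its nodes in $W$ independently with probability $s/\delta$. A binomial variable with integer mean $s$ is at least $s$ with probability at least $1/2$. So the expected number of $W$-large nodes is at least $n'/2$. By Lemma 1, this number never exceeds $(\nu+1)|W|\le2\nu|W|$. Thus $n'/2\le2\nu n's/\delta$. ∎

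**Lemma 3.** *Every nonempty $W\subseteq V$ contains a node $v$ for which the following two numbers sum to at most $18\nu^2s$:*

- *the number of $W$-large nodes in $N[v]$;*
- *the number of distinct sets $N[u]\cap W$ that contain $v$ and have size less than $s$.*

*Proof.* We sum both numbers over $v\in W$. By Lemma 1, the union of $W$ and the $W$-large nodes has size at most $2\nu|W|$. By Lemma 2, it spans at most $8\nu^2s|W|$ edges. So the first numbers sum to at most $16\nu^2s|W|+|W|$. There are at most $\nu|W|$ distinct traces on $W$, so the second numbers sum to at most $\nu s|W|$. Some $v$ is at most the average. ∎

Start with $W_n=V$. For $j=n,\dots,1$, let $v_j$ be the node that Lemma 3 gives for $W_j$, and let $W_{j-1}=W_j\setminus\{v_j\}$. This order is used only in the analysis.

### 3.3 Proof of Theorem 2

Define the partial defending power
$$\pi_u^j(\mathbf r)=\sum_{v\in N[u]\cap W_j}w_{uv}r_v,$$
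so that $\pi_u^0=0$. Let $\mathcal H_j$ be the class of events $\{\pi_u^j(\mathbf r)\ge t\}$ with $u\in N[v_j]$ and $t\in\mathbb R$. Call $v_j$ *good* if every event in $\mathcal H_j$ has empirical frequency within $\epsilon/2$ of its probability, and *bad* otherwise.

**Bad nodes are rare.** Each $W_j$-large node $u$ contributes the threshold events of one function, a class of VC dimension at most $1$. All nodes with the same trace of size less than $s$ contribute halfspaces in the same fewer than $s$ coordinates, a class of VC dimension at most $s$. By Lemma 3, $\mathcal H_j$ is a union of at most $18\nu^2s$ such classes.

Apply Fact 1 to each of them with $\eta=\epsilon/2$ and $\delta=\epsilon\gamma/(72\nu^2s)$. For $C$ large enough, each node is bad with probability at most $\epsilon\gamma/4$.

**A cheap patch.** Let $\bar{\mathbf r}$ be the mean of $\mathbf r$ under $(D,\mathbf p)$. Put $b^\circ_v=2\bar r_v/\epsilon$ if $v$ is bad, and $b^\circ_v=0$ otherwise. Then $\mathbb E\|\mathbf b^\circ\|\le\gamma R/2$. By Markov's inequality, $\|\mathbf b^\circ\|\le\gamma R$ with probability at least $1/2$.

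**The patch is feasible.** Fix the samples and a node $u$. Let $v_j$ be the good node of largest index in $N[u]$, with $j=0$ if there is none. The remainder $\tau=\pi_u-\pi_u^j$ is a nonnegative linear function that involves only bad nodes. Therefore
$$\pi_u(\mathbf b^\circ)\ge\beta:=2\tau(\bar{\mathbf r})/\epsilon.$$
For $\mathbf r$ drawn from $(D,\mathbf p)$, Markov's inequality gives $\Pr[\tau(\mathbf r)>\beta]\le\epsilon/2$. If $\mathbf r$ defends $u$ and $\tau(\mathbf r)\le\beta$, then $\pi_u^j(\mathbf r)\ge\theta_u-\beta$. Hence
$$\Pr[\pi_u^j(\mathbf r)\ge\theta_u-\beta]\ge x_u-\epsilon/2.$$

If $j\ge1$, this event belongs to $\mathcal H_j$ and $v_j$ is good. If $j=0$, the event does not depend on $\mathbf r$. In both cases it holds for at least $(x_u-\epsilon)d$ of the samples. So if $x_u>\epsilon$, then $q_u\ge\theta_u-\beta\ge\theta_u-\pi_u(\mathbf b^\circ)$. Thus $\mathbf b^\circ$ is feasible in line 3, and $\|\mathbf b\|\le\|\mathbf b^\circ\|$. ∎

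## 4 A Lower Bound for Every Network

Throughout this section, $\epsilon=10^{-4}$.

**Theorem 3.** *There are absolute constants $c'>0$ and $\nu_0$ such that every graph with $\nu\ge\nu_0$ carries a game with the following properties.*

1. *Thresholds lie in $\{1,2\}$, values lie in $\{7/16,7/8,1\}$, and $\mathsf{OPT}_m(R)\le7/16$.*
2. *Every mixed strategy with resource $(1+\epsilon)R$ and defending result at most $7/16+\epsilon$ uses more than $c'\ln\nu$ pure strategies.*

This gives the lower bound of Theorem 1. Indeed, decreasing the tolerance cannot decrease the support number, and graphs with $\nu<\nu_0$ are covered by the trivial bound $\sigma_\epsilon\ge1$.

### 4.1 Overview

We build a mixed strategy with $K=\Theta(\log\nu)$ equally likely states. Each hub $a$ in a large set receives resource exactly in a secret random half $U_a$ of the states. Targets adjacent to $a$ compare $a$ with sets of other hubs.

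The budget is almost tight, so every near-optimal strategy has to respect most of these comparisons. It then reveals $\Omega(K)$ bits about many of the sets $U_a$. But a strategy with support $d\ll K$ can be summarized in far fewer than $K$ bits per hub.

Let
$$h=\lfloor\nu\rfloor-3,\qquad K=4\left\lfloor\frac{\epsilon\ln h}{320}\right\rfloor,\qquad M=\lceil160\ln(25h)\rceil.$$
We assume that $\nu$, and hence $K$, is sufficiently large.

### 4.2 Finding the Hubs

A family of sets is *down-closed* if it contains all subsets of its members. We call the members *faces*.

**Lemma 4.** *There are a nonempty set $W\subseteq V$ and, for each $a\in W$, a down-closed family $\mathcal F_a$ of $h$ subsets of $W\setminus\{a\}$ with the following property. There are distinct nodes $z_a$ and $t(a,F)$ outside $W$, for $a\in W$ and $F\in\mathcal F_a$, such that $t(a,F)$ is adjacent to every node of $F\cup\{a\}$.*

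*Proof.* Let $H$ and $W_0$ attain $\nu$. Discard the empty trace and the traces of nodes in $W_0$. At least $(\nu-2)|W_0|\ge(h+1)|W_0|$ distinct traces remain. Each has its own *owner*, a node outside $W_0$ with that trace.

Let $W$ be a minimal nonempty subset of $W_0$ that contains at least $(h+1)|W|$ of these traces. For nonempty $X\subseteq W$, minimality implies that at most $(h+1)|W\setminus X|$ of them lie inside $W\setminus X$. So at least $(h+1)|X|$ of the traces inside $W$ meet $X$. By Hall's theorem, we can assign to each $a\in W$ exactly $h+1$ traces that contain $a$ and lie inside $W$, using no trace twice.

Let $z_a$ be the owner of one trace assigned to $a$. Delete $a$ from the other $h$ traces, which remain distinct. Now apply the usual compression: while some set has a proper subset missing from the family, replace the set by that subset and keep its owner. This ends with a down-closed family $\mathcal F_a$. Let $t(a,F)$ be the owner of $F$. ∎

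### 4.3 Random Labels

Give each $v\in W$ an independent *label* $g_v\subseteq[K]$. With probability $1-\epsilon$ the label is empty. Otherwise, choose $k\ge1$ with probability $2^{-k}$, and let $g_v$ be the set of outcomes of $k$ independent uniform draws from $[K]$.

Write $g(F)=\bigcup_{v\in F}g_v$. Call a face $F$ *regular* if the labels of its nodes are nonempty and pairwise disjoint, and $|g(F)|=K/4$.

The next lemma lets us treat all graphs alike. A large family may consist of many small faces or of all subsets of a few nodes. The geometric label sizes handle both extremes and everything in between.

**Lemma 5.** *Let $\mathcal F$ be a down-closed family of $h$ subsets of $W$, and fix $U\subseteq[K]$ with $|U|=K/2$. With probability at least $9/10$, some regular face $F\in\mathcal F$ has $g(F)\subseteq U$.*

*Proof.* We expose labels one at a time. We maintain a face $F$ with disjoint labels inside $U$, and a down-closed family $\mathcal G$ on the unexposed nodes such that $F\cup S\in\mathcal F$ for all $S\in\mathcal G$. Initially $F=\emptyset$ and $\mathcal G=\mathcal F$. We succeed as soon as $|g(F)|=K/4$. We fail if $\mathcal G=\{\emptyset\}$ before that.

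In each step, pick a node $v$ in some member of $\mathcal G$, and let $q$ be the fraction of members containing $v$. Since $\mathcal G$ is down-closed, $0<q\le1/2$. Put
$$k=\min\{\lceil\log_8(1/q)\rceil,\ K/4-|g(F)|\}\ge1.$$
Expose $g_v$, and *accept* $v$ if $g_v$ is a $k$-element subset of $U\setminus g(F)$.

- On acceptance, add $v$ to $F$ and replace $\mathcal G$ by $\{S\setminus\{v\}:v\in S\in\mathcal G\}$.
- On rejection, delete from $\mathcal G$ the members containing $v$.

Each of $k$ successive draws has at least $K/4$ unused elements of $U$ available. So, given the past, we accept with probability at least $\epsilon2^{-k}4^{-k}\ge\epsilon q/8$.

We track $\ln|\mathcal G|$. An acceptance that does not end in success decreases it by $\ln(1/q)\le3k$. These decreases total less than $K$.

A rejection decreases it by $-\ln(1-q)\le2q$, which is at most $16/\epsilon$ times the acceptance probability of that step. There are at most $K/4$ acceptances. Hence the expected total decrease from rejections is at most $4K/\epsilon$.

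Failure requires a decrease of at least $\ln h-K\ge\frac12\ln h$ from rejections. By Markov's inequality, it has probability at most $8K/(\epsilon\ln h)\le1/10$. ∎

Independently of the labels and of each other, choose uniformly random sets $U_a\subseteq[K]$ of size $K/2$, for $a\in W$. Let $B$ be the set of nodes with nonempty labels. Let $A$ be the set of nodes $a\in W\setminus B$ for which some regular face $F_a\in\mathcal F_a$ has $g(F_a)\subseteq U_a$, and fix one such $F_a$ for each $a\in A$. For any $a\in W$, call a regular face $F\in\mathcal F_a$ *far* if $|g(F)\setminus U_a|\ge K/16$.

We next define the summaries of small strategies. Fix an integer $d\ge1$.

**Definition 5 (Sketch).** A sketch consists of:

- a set $A'\subseteq W$ with $|A'|\ge|W|/8$;
- a set $I_a\subseteq[d]$ for each $a\in A'$;
- nonnegative integers $Z(v,i)$, for $v\in W$ and $i\in[d]$, with sum at most $6M|W|$.

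Write $Z_a(F)=\sum_{v\in F}\sum_{i\notin I_a}Z(v,i)$. The *guess* for $a\in A'$ is the first regular face $F\in\mathcal F_a$, in a fixed order, with $Z_a(F)<M/40$. The sketch is *correct* if, for every $a\in A'$, the guess exists and is not far.

**Lemma 6.** *There is an absolute constant $c_0>0$ such that for $d=\lfloor c_0\ln h\rfloor$, some outcome of the labels and the sets $U_a$ has $|A|\ge|W|/2$, has $|B|\le4\epsilon|W|$, and admits no correct sketch.*

*Proof.* By Lemma 5, each node of $W$ lies outside $A$ with probability at most $\epsilon+1/10\le1/8$. Also $\mathbb E|B|=\epsilon|W|$. By Markov's inequality, each of the first two properties fails with probability at most $1/4$.

Fix the labels and a sketch. Its guesses are now determined, and do not depend on the sets $U_a$. For a guess $F$, the variable $|g(F)\setminus U_a|$ is hypergeometric with $K/4$ draws and mean $K/8$. By Hoeffding's inequality, it is below $K/16$ with probability at most $e^{-K/32}$. By independence, the sketch is correct with probability at most $e^{-K|W|/256}$.

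The number of sketches is at most
$$2^{(d+1)|W|}\binom{(d+6M)|W|}{d|W|}\le\exp\Big(|W|\,d\,\big(3+\ln(1+6M/d)\big)\Big).$$
For large $h$ we have $M\le200\ln h$ and $K\ge\epsilon\ln h/100$. Choose $c_0>0$ with
$$c_0\big(3+\ln(1+1200/c_0)\big)\le\epsilon/51200.$$
The function $t\mapsto t(3+\ln(1+6M/t))$ is increasing, so there are at most $e^{K|W|/512}$ sketches. Some sketch is therefore correct with probability at most $e^{-K|W|/512}\le1/4$. The three failure probabilities sum to less than $1$. ∎

Fix this $d$ and such an outcome.

### 4.4 The Instance

For $v\in B$, let $c_v=1+|\{a\in A:v\in F_a\}|$. For each $a\in A$, we use three kinds of targets.

| Target | Node | Threshold | Value |
|---|---|---|---|
| anchor | $y_a=t(a,F_a)$ | $2$ | $7/8$ |
| filler | $z_a$ | $2$ | $7/8$ |
| probes | $t(a,F)$ for each far $F\in\mathcal F_a$ | $1$ | $1$ |

An anchor or probe $t(a,F)$ is joined to $a$ with weight $1$, and to each $v\in F$ with weight $1/c_v$. Regular faces lie in $B$, so these weights are well defined. All other edges have weight $0$. All other nodes have threshold $1$ and value $7/16$. The total resource is $R=2|A|+|B|$.

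**Lemma 7.** $\mathsf{OPT}_m(R)\le7/16$.

*Proof.* Choose a state $\omega\in[K]$ uniformly. For $v\in B$ and $a\in A$, allocate
$$r_v=c_v\mathbf 1[\omega\in g_v],\qquad r_a=2\cdot\mathbf 1[\omega\in U_a]-\mathbf 1[\omega\in g(F_a)],\qquad r_{z_a}=2\cdot\mathbf 1[\omega\notin U_a],$$
and nothing elsewhere. Since $g(F_a)\subseteq U_a$, these amounts are nonnegative. The labels within each $F_a$ are disjoint, so
$$\sum_{v\in B}(c_v-1)\mathbf 1[\omega\in g_v]=\sum_{a\in A}\mathbf 1[\omega\in g(F_a)].$$
The total allocation is therefore $2|A|+|\{v:\omega\in g_v\}|\le R$.

An anchor or probe $t(a,F)$ has defending power $r_a+\mathbf 1[\omega\in g(F)]$. So $y_a$ is defended exactly when $\omega\in U_a$, and $z_a$ exactly when $\omega\notin U_a$. A probe is defended whenever $\omega\in U_a\cup g(F)$, which has probability at least $9/16$. Every node thus has loss at most $7/16$. ∎

### 4.5 Analysis

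Suppose that pure strategies $\mathbf r^1,\dots,\mathbf r^d$ with resource $(1+\epsilon)R$, played with probabilities $p_1,\dots,p_d$, have defending result at most $7/16+\epsilon$. We allow $p_i=0$, so smaller supports are included. Anchors and fillers are then defended with probability at least $1/2-2\epsilon$, and probes with probability at least $9/16-\epsilon$. We will construct a correct sketch.

For $a\in A$, let $I_a$ be the set of indices $i$ for which $\mathbf r^i$ defends $y_a$, and let $p(I_a)=\sum_{i\in I_a}p_i$. For $F\subseteq B$, define
$$\mu_a(F)=\sum_{v\in F}\sum_{i\notin I_a}p_ir_v^i/c_v.$$

**Lemma 8.** *For at least half of the nodes $a\in A$, we have $\mu_a(F_a)\le0.004$, and $\mu_a(F)\ge1/20$ for every far $F\in\mathcal F_a$.*

*Proof.* Let $\bar{\mathbf r}=\sum_ip_i\mathbf r^i$. Define the *excess* of $a$ by
$$e_a=\big(\pi_{y_a}(\bar{\mathbf r})-1+4\epsilon\big)+\big(\bar r_{z_a}-1+4\epsilon\big)+\sum_{u\text{ probe of }a}\bar r_u .$$
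Anchors and fillers have threshold $2$ and are defended with probability at least $1/2-2\epsilon$. So all three terms are nonnegative.

In $\sum_ae_a$, the resource of $v\in B$ has coefficient $(c_v-1)/c_v$, and that of any other node has coefficient at most $1$. Using $|B|\le8\epsilon|A|$, we get
$$\sum_{a\in A}e_a\le(1+\epsilon)R-2|A|+8\epsilon|A|=10\epsilon|A|+(1+\epsilon)|B|\le20\epsilon|A|.$$
Hence at least half of the nodes in $A$ have $e_a\le40\epsilon=0.004$. Fix such a node $a$.

The strategies in $I_a$ contribute at least $2p(I_a)\ge1-4\epsilon$ to $\pi_{y_a}(\bar{\mathbf r})$, which is at most $1-4\epsilon+e_a$. Therefore
$$p(I_a)\le\frac{1+e_a}2,\qquad \sum_{i\notin I_a}p_ir_a^i+\mu_a(F_a)\le\sum_{i\notin I_a}p_i\pi_{y_a}(\mathbf r^i)\le e_a .$$
This proves the first claim. Now let $u=t(a,F)$ be a probe. Its threshold is $1$, and $\bar r_u\le e_a$. Thus
$$\frac9{16}-\epsilon\le p(I_a)+\sum_{i\notin I_a}p_i\pi_u(\mathbf r^i)\le\frac{1+e_a}2+e_a+e_a+\mu_a(F).$$
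It follows that $\mu_a(F)\ge0.0625-0.0001-0.01>1/20$. ∎

**Proof of Theorem 3.** For $v\in B$ and $i\in[d]$, let $Z(v,i)$ be independent Poisson variables with means $Mp_ir_v^i/c_v$. Put $Z(v,i)=0$ for $v\in W\setminus B$. Then $Z_a(F)$ is Poisson with mean $M\mu_a(F)$.

Consider a node $a$ given by Lemma 8. Markov's inequality gives $\Pr[Z_a(F_a)\ge M/40]\le0.16$. A Poisson variable with mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$. So each far face has
$$\Pr[Z_a(F)<M/40]\le e^{-M/160}\le\frac1{25h}.$$
There are at most $h$ far faces. Hence, with probability at least $0.8$, the node $a$ is *separated*: $Z_a(F_a)<M/40$, while $Z_a(F)\ge M/40$ for all far $F$. By Markov's inequality, more than half of the nodes from Lemma 8 fail to be separated with probability at most $0.4$.

Since $A$ and $B$ are disjoint, $R\le2|W|$. The sum of all $Z(v,i)$ therefore has mean at most $M(1+\epsilon)R\le3M|W|$. It exceeds $6M|W|$ with probability at most $0.5$.

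So in some outcome, this sum is at most $6M|W|$ and the set $A'$ of separated nodes has size at least $|A|/4\ge|W|/8$. Then $A'$, the sets $I_a$ and the numbers $Z(v,i)$ form a sketch. For each $a\in A'$, the guess exists because $F_a$ qualifies, and it is not far because no far face qualifies. This contradicts Lemma 6.

Hence more than $\lfloor c_0\ln h\rfloor$ pure strategies are needed. Together with Lemma 7, this proves the theorem with $c'=c_0/2$. ∎

## 5 Special Networks

By Theorem 1, for fixed $\epsilon\le10^{-4}$, a family of networks has bounded support number if and only if it has bounded neighborhood complexity. We now evaluate the bounds on some families.

**Corollary 1.** *Fix $\epsilon\in(0,10^{-4}]$.*

1. *If $G$ contains no subdivision of the complete graph $K_t$, then $\sigma_\epsilon(G)=O(t)$. This gives $O(1)$ for planar graphs and $O(t)$ for treewidth $t\ge1$. The latter bound is attained by $K_{t,2^t}$.*
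2. *If $G$ is $\Delta$-regular with $\Delta\ge2$, then $\sigma_\epsilon(G)=\Theta(\log\Delta)$.*
3. *The graph obtained from $K_k$ by subdividing each edge once is $2$-degenerate and has $\sigma_\epsilon=\Theta(\log n)$.*

*Proof.* (1) We follow an argument of Gajarský et al. [2017]. Fix $H$ and $W$, and consider nodes outside $W$ with pairwise distinct traces. Greedily assign to each an unused pair of nodes from its trace, whenever one exists. The assigned pairs form a graph $J$ on $W$, and $G$ contains a subdivision of $J$. The trace of each unassigned node is a clique of $J$.

A graph on $|W|$ nodes with no subdivision of $K_t$ has at most $2^{O(t)}|W|$ cliques [Lee and Oum, 2015]. Edges are also cliques, so $\nu\le2^{O(t)}$. Planar graphs contain no subdivision of $K_5$, and graphs of treewidth $t$ contain none of $K_{t+2}$. Finally, $K_{t,2^t}$ has treewidth $t$ and $\nu\ge2^t/t$.

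(2) If the maximum degree is $\Delta$, at most $(\Delta+1)|W|$ nodes have a nonempty trace on $W$, so $\nu\le\Delta+2$. For a $\Delta$-regular graph, Lemma 2 gives $\Delta\le4\nu s=O(\nu^2)$.

(3) The $k$ original nodes carry $\binom k2$ distinct traces, so $(k-1)/2\le\nu\le n=O(k^2)$. ∎

The rounding theorem of Bai et al. for the isolated model is strongest when $R$ is much larger than the largest threshold $\theta_{\max}$. In a similar regime, we can remove the extra resource. Let $w_{\min}$ be the least positive weight, counting $w_{uu}=1$.

**Corollary 2.** *Let $G$ have maximum degree $\Delta$, let $\epsilon\in(0,1)$, and suppose that*
$$R\ge\frac{36(\Delta+1)\theta_{\max}}{\epsilon^2w_{\min}}.$$
*Then some mixed strategy with resource $R$ and support $O(\epsilon^{-2}\log((\Delta+2)/\epsilon))$ has defending result at most $\mathsf{OPT}_m(R)+\epsilon\alpha_{\max}$.*

*Proof.* Let $q=\epsilon/(3(\Delta+1))$. In an optimal mixed strategy, cap every $r_v$ at $\theta_{\max}/w_{\min}\le\epsilon qR/12$. This does not change which nodes are defended.

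Draw $\mathbf r$ from this strategy and erase each coordinate independently with probability $q$. Given $\mathbf r$, the remaining total has mean at most $(1-q)R$ and variance at most $\epsilon q^2R^2/12$. By Chebyshev's inequality, it exceeds $(1-q/2)R$ with probability at most $\epsilon/3$. In that case, play the zero vector.

For each $u$, some coordinate in $N[u]$ is erased with probability at most $\epsilon/3$. So we have a mixed strategy with resource $(1-q/2)R$ in which each $x_u$ has dropped by at most $2\epsilon/3$. Apply Theorem 2 with loss parameter $\epsilon/3$ and $\gamma=q/2$, using $\nu\le\Delta+2$. ∎

## 6 Conclusion and Future Works

With a small fixed tolerance in both loss and resource, the number of pure strategies that a network needs in the worst case is proportional to $\log 2\nu(G)$. A random sample with one common patch attains this number.

Three questions remain. The first is the right dependence on $\epsilon$ for a given graph. The second is whether bounded neighborhood complexity still gives bounded support when no extra resource is allowed. Our lower bound applies in that setting, but we prove the upper bound there only under the conditions of Corollary 2. The third is whether Patching, or a variant that builds its strategies without being given a mixed strategy, reaches our bound on planar networks.
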